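# The Worst-Case Growth Rate of an Exact Active Set Method for Convex Bound-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Active set methods are often shown to zigzag only finitely many times. This paper determines how many, up to a subexponential factor, for the method that frees all bounds with a multiplier of the wrong sign and then minimizes a convex objective exactly over the working set. With $n$ one-sided bounds, it stops after at most $\varphi^n+n$ iterations, where $\varphi=(1+\sqrt5)/2$. For suitable strictly convex nonnegative least-squares problems and starting points, it needs $\varphi^{n-o(n)}$ iterations. With two-sided bounds, the worst case over smooth strongly convex objectives is $5^{n/2+o(n)}$. For this class of objectives, we also find the exact growth rate when variables are kept in the working set for any fixed number of iterations.

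**Keywords** Bound-constrained optimization · Active set method · Zigzagging · Complexity analysis

**Mathematics Subject Classification** 90C25 · 90C20 · 90C60

## 1 Introduction

The problem studied here is

$$\min f(x)\quad\text{s.t.}\quad x\in\mathbf x:=\{x\in\mathbb R^n\mid \underline x\le x\le\overline x\},\tag{1.1}$$

where $f$ is convex and continuously differentiable with **gradient** $g$, and $\underline x_i<\overline x_i$. The $i$th variable has $d_i\in\{1,2\}$ finite bounds, and $n_d$ denotes the number of variables with $d_i=d$.

### 1.1 Related Work

An active set method **zigzags** when it repeatedly frees and fixes the same bounds. Neumaier and Azmi [12] introduced a working set rule against this behavior. Kimiaei [10] used the rule in the trust-region method **BCASTR** and stated that zigzagging is finite at nondegenerate stationary points. We ask how long finite zigzagging can last in terms of the dimension alone.

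The closest results known to us are the following.

- Identification bounds, such as that of Nutini et al. [13], depend on the conditioning and on a nondegeneracy margin.
- De Loera et al. [3] proved an exponential lower bound for Wolfe's method. Disser and Mosis [5] proved one of order $2^{n/2}$ for the Lawson–Hanson method for nonnegative least squares. Both methods free one variable at a time.
- Disser and Mosis [4] and Bach et al. [1] obtained exponential lower bounds for all pivot rules with single-index updates, on nonconvex problems.
- Among methods that use all improving indices at once, exponential examples are known for BottomTop on abstract cube orientations (Schurr and Szabó [14]) and for policy iteration (Fearnley [6]).

For the method below, we know of no earlier determination of the base of the exponential.

### 1.2 Active Set Strategy

Following [10,12], let $I_-(x):=\{i\mid\underline x_i<x_i<\overline x_i\}$ be the set of **free** indices. The other indices are **active**. The set of **freeable** indices is

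$$V(x):=\{i\mid x_i=\underline x_i,\ g_i(x)<0\ \text{ or }\ x_i=\overline x_i,\ g_i(x)>0\},$$

and $I_+(x):=I_-(x)\cup V(x)$. The **reduced gradient** $g^{\rm red}(x)$ equals $g(x)$ on $I_+(x)$ and is zero elsewhere. An iteration with working set $I_+(x)\ne I_-(x)$ is a **freeing iteration**.

> **Algorithm 1** Exact active set method with memory $m\ge1$
>
> Choose $x^0\in\mathbf x$. For $\ell=0,1,\dots$:
>
> 1. Stop if $g^{\rm red}(x^\ell)=0$.
> 2. Let $I^\ell$ be the union of the sets $I_+(x^j)$ with $\max(0,\ell-m+1)\le j\le\ell$.
> 3. Let $x^{\ell+1}$ minimize $f$ on $\{x\in\mathbf x\mid x_i=x_i^\ell\text{ for }i\notin I^\ell\}$.

The minima are assumed to be attained. For $m=1$, the working set is $I_+(x^\ell)$. A larger $m$ counteracts zigzagging by delaying the fixing of variables.

### 1.3 Trust-Region Method

**BCASTR** [10, Algorithm 1] minimizes a quadratic model over the working set, subject to the bounds and to $\|p\|_\infty\le\lambda\|g^{\rm red}\|_\infty$. As long as no step is rejected, $\lambda\ge\underline\lambda>0$. A step $p$ is accepted if

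$$\mu|\mu-1|\ge\beta,\qquad \mu:=\frac{f(x+p)-f(x)}{g(x)^Tp},\tag{1.2}$$

where $0<\beta<1/4$. The set $I_+$ is used initially and whenever the gradient on $I_-$ is small relative to $g^{\rm red}$, in particular when it vanishes.

Consider a strictly convex quadratic with an exact model, exactly solved subproblems and an inactive radius. Then **BCASTR** coincides with Algorithm 1 for $m=1$ as long as its steps are accepted.

### 1.4 Overview of the New Results

Section 2 defines explicit numbers $\xi_{m,d}$, with $\xi_{1,1}=\varphi$ and $\xi_{1,2}=\sqrt5$. We prove the following.

- Algorithm 1 makes at most $\xi_{m,1}^{n_1}\xi_{m,2}^{n_2}+n\ln(m+1)$ iterations on (1.1) (Sect. 2).
- For $m=1$ and one-sided bounds, the base $\varphi$ is attained by nonnegative least-squares problems (Sect. 3).
- For fixed $m$ and any mixture of bounds, smooth strongly convex objectives attain the upper bound up to a factor $e^{o(n)}$. For $m=1$, these examples also apply to **BCASTR** with exact Hessians and exactly solved subproblems (Sect. 4).

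In the lower bounds, the starting point is part of the example and the condition number is unrestricted.

## 2 Complexity

### 2.1 The Growth Rates

No face of the box is minimized twice, which gives the elementary bound $2^{n_1}3^{n_2}$. To improve it, let $\tau_m$ be the positive root of $\tau(1+\tau)^m=1$, and put

$$t_{m,d}:=\begin{cases}1/(m-1)&\text{if }d=2,\ m\ge5,\\ \tau_m&\text{otherwise,}\end{cases}\qquad
\xi_{m,d}:=\frac{1+dt}{\big(t(1+t)^m\big)^{1/(m+1)}}\bigg|_{t=t_{m,d}}.$$

The inequality $m^m\ge(m-1)^{m+1}$ holds exactly for $m\le4$. Also, $(1+\frac1{m+1})^m\le m+1$. Hence

$$\frac1{m+1}\le t_{m,d}\le\tau_m,\qquad (m-1)t_{m,2}\le1.\tag{2.1}$$

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\xi_{m,1}$ | 1.618 | 1.466 | 1.380 | 1.325 | 1.285 |
| $\xi_{m,2}$ | 2.236 | 1.931 | 1.761 | 1.649 | 1.569 |

### 2.2 The Upper Bound

The proof counts faces with weights, in the spirit of the sampling arguments of Clarkson and Shor [2] and Gärtner and Welzl [9].

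**Theorem 2.1** *On the convex problem (1.1), the number $N$ of iterations of Algorithm 1 satisfies*

$$N\le\xi_{m,1}^{n_1}\xi_{m,2}^{n_2}+n\ln(m+1).$$

*Proof* Let $N\ge1$ iterations be performed, and let $1\le\ell\le N$. The reduced gradient at $x^\ell$ vanishes on $I^{\ell-1}\supseteq I_-(x^\ell)$. By convexity, $x^\ell$ minimizes $f$ on every face $\{x\in\mathbf x\mid x_K=x_K^\ell\}$ for which $K$ consists of active indices and contains $V(x^\ell)$. The function values decrease strictly, so no face occurs for two values of $\ell$.

Put $t_i:=t_{m,d_i}$, and give a face with fixed index set $K$ the weight $\prod_{i\in K}t_i$. Comparison with the total weight of all faces gives

$$\sum_{\ell=1}^NW_\ell\le\prod_i(1+d_it_i),\qquad W_\ell:=\prod_{i\in V(x^\ell)}t_i\prod_{i\notin I_+(x^\ell)}(1+t_i).\tag{2.2}$$

Suppose that $i$ is freeable at $v\ge1$ of the points $x^1,\dots,x^N$. Since $V(x^\ell)\cap I^{\ell-1}=\emptyset$, any two of these are separated by at least $m$ iterates with $i\notin I_+$. In particular, $(m+1)(v-1)\le N$. With $\pi_i:=t_i(1+t_i)^m\le1$, the contribution of $i$ to $\prod_\ell W_\ell$ is therefore at least

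$$t_i\pi_i^{v-1}\ge t_i\pi_i^{N/(m+1)}.$$

The last bound also holds if $i$ is never freeable. The arithmetic–geometric mean inequality applied to (2.2) yields

$$\xi_{m,1}^{n_1}\xi_{m,2}^{n_2}\ge N\prod_it_i^{1/N}\ge Ne^{-n\ln(m+1)/N}\ge N-n\ln(m+1).\qquad\square$$

## 3 Nonnegative Least Squares

In this section, $m=1$ and $\mathbf x=\mathbb R^n_+$. A freed variable remains at its bound if its multiplier has changed sign by the time the subproblem is solved. An alternating linear term can therefore lock a whole block of variables. We use lockable blocks as the digits of a counter. All blocks share the variables needed for rewriting a digit, so the cost of these variables is negligible.

### 3.1 Blocks with Many States

The first result uses the polynomials behind Gale's evenness condition for cyclic polytopes [7]. We write $A_S$ for the columns of $A$ indexed by $S$.

**Proposition 3.1** *For large $k$, there are a matrix $A$ with $k$ columns, a vector $y^0$, and $K\ge(\varphi^{k-1}-2)/k^3$ vectors $v^1,\dots,v^K\ge0$ with $\mathbf 1^Tv^h=1$ and distinct supports $S_h$, such that:*

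1. *the vectors in $\ker A$ supported in $S_h$ are exactly the multiples of $v^h$;*
2. *$A_i^T\Pi_hy^0\ne0$ for $i\notin S_h$, where $\Pi_h$ is the orthogonal projection onto $(\operatorname{range}A_{S_h})^\perp$.*

*Proof* The number of subsets of $\{1,\dots,k\}$ that are disjoint unions of pairs $\{i,i+1\}$ is a Fibonacci number, and is at least $\varphi^{k-1}$. Discard the empty and the full set. At least $(\varphi^{k-1}-2)/k^3$ of the remaining sets $U$ share a size $2r<k$ and an element sum $s$.

Let $\ker A$ consist of the value vectors at $1,\dots,k$ of the polynomials $\sum_{i\le2r}p_it^i$ with $p_{2r-1}=-sp_{2r}$. For each selected $U$, the polynomial $p_U(t):=\prod_{u\in U}(t-u)$ satisfies this condition and is nonnegative at the integers. Its normalized value vector is one of the $v^h$.

Let $i\in U$. An admissible polynomial vanishing on $U\setminus\{i\}$ has the form $(\alpha t+\alpha')\prod_{u\in U\setminus\{i\}}(t-u)$. The coefficient condition forces $\alpha'=-\alpha i$, so it is a multiple of $p_U$. This proves the first assertion and shows that $\Pi_hA_i\ne0$. Choose $y^0$ orthogonal to none of these finitely many vectors. $\square$

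Choose a generic $c\in\mathbb R^k$ with negative entries. After scaling and renumbering, $\gamma_h:=c^Tv^h$ and $\gamma_0:=0$ satisfy $\gamma_{h+1}\le\gamma_h-13$. Put $W:=3|\gamma_K|$ and $\delta:=1/(10W)$.

### 3.2 A Counter

For each **phase** $q=0,\dots,11$, let $\psi_q(t):=\sigma_qt+\kappa_q$, with the coefficients in Table 1. Define the intervals

$$T_2=T_3:=[-\tfrac12,\tfrac12],\qquad T_6=T_7:=[-W,-12],\qquad T_q:=[-W,W]\ \text{ otherwise}.$$

Reading phases modulo 12, we have

$$\psi_{q+1}<\psi_q\quad\text{on }T_q\cup T_{q+1}.\tag{3.1}$$

Indeed, $\psi_3-\psi_2=-t-1$ and $\psi_7-\psi_6=(1+2\delta)t+11$. In the other cases, the constant drops by 1 and the slope changes by at most $2\delta$.

There are $L$ **blocks** $z_1,\dots,z_L\in\mathbb R^k_+$. The nonnegative **control variables** are $o_j$, $u_0,\dots,u_{K-1}$, and $w_{jqb}$, where $1\le j\le L$ and $b$ is an endpoint of $T_q$. Put

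$$\rho_0:=0,\qquad \rho_j:=c^Tz_j-\gamma_K,\qquad D_j:=c^Tz_j-\sum_i\gamma_iu_i-\rho_{j-1},$$

and consider the equations

$$Az_j=0,\quad \mathbf 1^Tz_j+o_j=1,\quad \sum_iu_i=1,\quad \sum_{q,b}w_{jqb}=1,\quad \sum_{q,b}b\,w_{jqb}-D_j=0.\tag{3.2}$$

A **configuration** specifies $z_j\in\{0,v^1,\dots,v^K\}$ and a phase $q_j$ for each $j$, together with a **register value** $i$, such that $D_j$ is interior to $T_{q_j}$. It determines a solution of (3.2) in which $u_i=1$ and, for each $j$, exactly the two weights $w_{jq_jb}$ are positive.

The counter starts with $z_L=v^1$, all other blocks equal to $v^K$, and all phases and the register equal to 0. A **round** selects the least $j$ with $z_j=v^h$, $h<K$. It passes through the twelve configurations of Table 1, after which $q_j$ returns to 0. Everything not listed is unchanged. For $j=1$, entries concerning block 0 are ignored.

**Table 1** A round of block $j$

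| $q_j$ | $\sigma_q$ | $\kappa_q$ | $z_j$ | $z_{j-1}$ | Register | Also marked |
|---|---|---|---|---|---|---|
| 0 | $0$ | $0$ | $v^h$ | $v^K$ | $0$ | |
| 1 | $-\delta$ | $-1$ | $v^h$ | $v^K$ | $0$ | $u_1,\dots,u_h$ |
| 2 | $-\delta$ | $-2$ | $v^h$ | $v^K$ | $h$ | |
| 3 | $-1-\delta$ | $-3$ | $v^h$ | $v^K$ | $h$ | $o_j$ |
| 4 | $-1-\delta$ | $-4$ | $0$ | $v^K$ | $h$ | |
| 5 | $-1+\delta$ | $-5$ | $0$ | $v^K$ | $h$ | |
| 6 | $-1$ | $-6$ | $v^{h+1}$ | $v^K$ | $h$ | |
| 7 | $2\delta$ | $5$ | $v^{h+1}$ | $v^K$ | $h$ | $u_0,\ o_{j-1}$ |
| 8 | $2\delta$ | $4$ | $v^{h+1}$ | $0$ | $0$ | |
| 9 | $0$ | $3$ | $v^{h+1}$ | $0$ | $0$ | |
| 10 | $\delta$ | $2$ | $v^{h+1}$ | $v^1$ | $0$ | |
| 11 | $0$ | $1$ | $v^{h+1}$ | $v^1$ | $0$ | |

These are configurations: all $D_j$ have absolute value less than $W$, and the selected block has $D_j=0$ in phases 2 and 3 and $D_j\le-13$ in phases 6 and 7.

The counter ends when all blocks equal $v^K$. Its number of rounds obeys $C_L=(K-1)(1+C_{L-1})$ with $C_0=0$. Numbering the configurations by times $\ell=0,\dots,N$, we obtain

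$$N\ge(K-1)^L.\tag{3.3}$$

In phase $q$ of a round of block $j$, we call the two variables $w_{j,q+1,b}$ and those in the last column **marked**. Marked variables are zero, and every control variable that becomes positive at the next time is marked. No variable is marked while it was positive or marked at the preceding time.

Block $j$ is **unlocked** in phases 4, 5, 6 of its own rounds and in phases 8, 9, 10 of the rounds of block $j+1$. Otherwise it is **locked**. The next result expresses these events by affine functions.

**Proposition 3.2** *There are affine functions $\theta_\nu$ for the control variables $\nu$, and $\theta_j$ for the blocks, such that at time $\ell$:*

1. *$(-1)^\ell\theta_\nu\le-1$ if $\nu$ is marked, and $(-1)^\ell\theta_\nu\ge1$ otherwise;*
2. *$\theta_j=(-1)^\ell$ if block $j$ is locked, and $\theta_j=0$ otherwise.*

*Proof* The function $e_{jq}:=\sum_bw_{jqb}$ is the indicator of $q_j=q$. Put $e_{L+1,q}:=0$. Then $\chi:=1-2\sum_j\sum_{q\text{ odd}}e_{jq}$ equals $(-1)^\ell$. Take

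$$\begin{aligned}
\theta_j&:=\chi-\sum_{q=4}^6(-1)^qe_{jq}-\sum_{q=8}^{10}(-1)^qe_{j+1,q},\\
\theta_{o_j}&:=\chi+2e_{j3}+2e_{j+1,7},\qquad \theta_{u_0}:=\chi+2\sum_je_{j7},\\
\theta_{u_i}&:=\chi+\sum_{j,b}(2+\gamma_i-b)w_{j1b}\qquad(i\ge1),\\
\theta_{w_{j,q+1,b}}&:=\chi-2(-1)^qe_{jq}\qquad(1\le q\le11),\\
\theta_{w_{j1b}}&:=1-\rho_j+W\sum_{i<j}\rho_i+W'\sum_{i}\sum_{q\ge1}(-1)^qe_{iq}.
\end{aligned}$$

In phase 1, we have $D_j=\gamma_h$, so $\theta_{u_i}=1+\gamma_i-\gamma_h$, as required. In the last line, the final term determines the sign outside phase 0 if $W'$ is large. In phase 0, the value is at most $-12$ if $j$ is the least index with $\rho_j>0$, and at least 1 otherwise. The remaining cases follow by substitution. $\square$

### 3.3 Enforcing the Counter

Replace each control variable by a sum $\nu=\nu^++\nu^-$ of two nonnegative **copies**, and add the equation $\nu^+-\nu^-=0$. Let $x$ collect the resulting $L(k+50)+2K$ variables. Write all equations as $\mathcal Ax=\mathbf b$, and let $\widehat x^\ell$ be the solution given by configuration $\ell$.

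The affine vector $\theta(x)$ has the entry $\theta_\nu$ in the row $\nu^+-\nu^-=0$, the entries $\theta_jy^0$ in the rows $Az_j=0$, and zeros elsewhere. Define

$$\begin{aligned}
f_0(x)&:=\sum_j\delta^{-j}\Big(c^Tz_j+\sum_{q,b}\psi_q(b)w_{jqb}\Big)+\frac\eta2\sum_j\Big\|\eta z_j-\sum_iu_i\mathbf 1_{S_{i+1}}\Big\|^2+\frac{\eta^3}2\|x\|^2,\\
f(x)&:=f_0(x)+R\,\theta(x)^T(\mathcal Ax-\mathbf b)+\frac M2\|\mathcal Ax-\mathbf b\|^2.
\end{aligned}$$

The only constraints are $x\ge0$. A large quadratic penalty is also used in [5] to transfer runs from linear programs.

**Proposition 3.3** *Let $R$ be sufficiently large, then $\eta>0$ sufficiently small, and then $M$ sufficiently large. Then $f$ is a strictly convex quadratic, and Algorithm 1 with $m=1$ makes at least $N$ iterations from a suitable starting point.*

*Proof* For some constant $C$, the quadratic part of $f$ is at least

$$\tfrac{\eta^3}2\|x\|^2-CR\|x\|\|\mathcal Ax\|+\tfrac M2\|\mathcal Ax\|^2.$$

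It is therefore positive definite for large $M$.

*Step 1: The proposed iterates.* At time $\ell$, call $\nu^+$ **favored** if $\theta_\nu<0$, and $\nu^-$ favored otherwise. Call $\nu$ **basic** if it is positive in $\widehat x^\ell$. Call it **leaving** if it is nonbasic, but was basic or marked at time $\ell-1$. Let $J^\ell$ consist of

- the supports of the blocks;
- both copies of each basic variable;
- the favored copy of each marked or leaving variable.

The matrix $\mathcal A_{J^\ell}$ is injective. Indeed, in a kernel vector the copy equations eliminate the single copies and equate the paired ones. Proposition 3.1 and the first three equations of (3.2) then eliminate $z$, $o$ and $u$. The last two eliminate $w$.

Let $x^\ell$ minimize $f$ among the vectors supported in $J^\ell$, without sign constraints. The Hessian of $f$ is $M\mathcal A^T\mathcal A$ plus a matrix independent of $M$, and $\nabla f(\widehat x^\ell)$ is independent of $M$. Hence, as $M\to\infty$,

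$$M(x^\ell-\widehat x^\ell)\to s,\qquad g(x^\ell)\to G:=\nabla f_0(\widehat x^\ell)+\mathcal A^Ty,\qquad y:=R\theta(\widehat x^\ell)+\mathcal As,\tag{3.4}$$

where $s$ is supported in $J^\ell$ and $G$ vanishes on $J^\ell$. Below, the constants in $O(\cdot)$ are independent of $R$ and $\eta\le1$.

*Step 2: The control variables.* Let $\overline G(\nu)$ be the mean of $G$ over the two copies. Then $G_{\nu^\pm}=\overline G(\nu)\pm y_\nu$, and $\overline G(\nu)=0$ for basic $\nu$.

The two basic weights of block $j$ determine the multipliers of the last two equations in (3.2). They are $-\delta^{-j}\kappa_{q_j}+O(\eta^3)$ and $-\delta^{-j}\sigma_{q_j}+O(\eta^3)$. Let $i$ be the register value and put $q_{L+1}:=0$. Substitution gives

$$\begin{aligned}
\overline G(w_{jqb})&=\delta^{-j}\big(\psi_q(b)-\psi_{q_j}(b)\big)+O(\eta),\\
\overline G(u_{i'})&=(\gamma_i-\gamma_{i'})\sum_j\delta^{-j}\sigma_{q_j}+O(\eta).
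\end{aligned}\tag{3.5}$$

If $y_j$ is the part of $y$ belonging to $Az_j=0$, it also gives $G_{z_j}=P_j+A^Ty_j$, where

$$P_j=\Lambda_jc-\eta^2\mathbf 1_{S_{i+1}}+\overline G(o_j)\mathbf 1+O(\eta^3),\qquad \Lambda_j:=\delta^{-j}(1+\sigma_{q_j})-\delta^{-j-1}\sigma_{q_{j+1}}.\tag{3.6}$$

If $z_j=v^h$, then $(v^h)^TG_{z_j}=0$ and $Av^h=0$. Therefore

$$\overline G(o_j)=-\Lambda_j\gamma_h+\eta^2\mathbf 1_{S_{i+1}}^Tv^h+O(\eta^3).\tag{3.7}$$

By Table 1, $\Lambda_j$ is negative just before block $j$ is unlocked. At the three unlocked times, it is successively negative, positive and zero. At the third, $z_j=v^{i+1}$. We claim that, for small $\eta$,

$$\overline G(\nu)<0\ \text{ for marked }\nu,\qquad \overline G(\nu)>0\ \text{ for leaving }\nu.\tag{3.8}$$

- For the weights $w$, this follows from (3.1) and (3.5).
- For the variables $u$, use (3.5), with $\sigma_1=\sigma_2<0$ for the move $0\to h$ and $\sigma_7=\sigma_8>0$ for the move $h\to0$.
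- The variable $o_j$ is marked when $\Lambda_j<0$, so (3.7) is negative. It is leaving at the third unlocked time, when (3.7) equals $\eta^2+O(\eta^3)$.

All values $\overline G(\nu)$ are $O(1)$. Take $R$ larger than their absolute values. If $\nu$ is neither basic, marked nor leaving, then $y_\nu=R\theta_\nu$. Thus $G$ is negative on its favored copy and positive on the other.

If $\nu$ is marked or leaving, then $G$ vanishes on its favored copy. By (3.4), the entry of $s$ at that copy is $R|\theta_\nu|-\overline G(\nu)>0$. On the other copy, $G$ equals $2\overline G(\nu)$.

*Step 3: The blocks.* If $z_j=v^h$, then $y_j-R\theta_jy^0\in\operatorname{range}A_{S_h}$ and $A_{S_h}^Ty_j=-(P_j)_{S_h}$. Hence

$$y_j=R\theta_j\Pi_hy^0+O(\|(P_j)_{S_h}\|).$$

For a locked block, the entry of $G_{z_j}$ at $a\notin S_h$ is consequently $(-1)^\ell RA_a^T\Pi_hy^0+O(1)$. For large $R$, it is nonzero and alternates in sign with $\ell$.

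At the first two unlocked times, $z_j=0$, $y_j=0$ and $o_j$ is basic. Thus $G_{z_j}=\Lambda_jc+O(\eta)$. All its entries are positive at the first time and negative at the second.

At the third unlocked time, (3.6) and (3.7) give $P_j=\eta^2(\mathbf 1-\mathbf 1_{S_{i+1}})+O(\eta^3)$. Hence $y_j=O(\eta^3)$, and $G_{z_j}$ is positive off the support.

*Step 4: The iterations.* There are finitely many times. For large $M$, each $x^\ell$ is therefore positive on $J^\ell$, and $g(x^\ell)$ has the strict signs found above outside $J^\ell$. By strict convexity, it remains to check that

$$J^{\ell+1}\subseteq I_+(x^\ell),\qquad g(x^{\ell+1})\ge0\ \text{ on }I_+(x^\ell).\tag{3.9}$$

For a block locked at both times, this follows from the alternating signs. On entering the first or third unlocked time, the whole block has nonnegative gradient. Its new support is empty in the former case, and the whole block is in the working set in the latter. On leaving either of these two times, no variable of the block is freeable and its support is unchanged. This covers all transitions of a block.

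If $\nu$ is basic or marked at time $\ell$, both copies belong to $I_+(x^\ell)$. At time $\ell+1$, it is basic or leaving, so (3.9) follows from (3.8).

Otherwise, only its favored copy belongs to $I_+(x^\ell)$, and $\nu$ is neither basic nor leaving at time $\ell+1$. If it is then marked, the same copy is favored and is the only one in $J^{\ell+1}$. If not, neither copy belongs to $J^{\ell+1}$. The previously favored copy is no longer favored and has positive gradient.

Thus (3.9) holds. For $\ell<N$, some variable is marked, so the algorithm does not stop at $x^\ell$. $\square$

We can now state the main result for least squares.

**Theorem 3.4** *Let $N(n)$ be the largest number of iterations of Algorithm 1 with $m=1$ on problems $\min_{x\ge0}\|Cx-e\|_2^2$, over nonsingular $C\in\mathbb R^{n\times n}$, $e\in\mathbb R^n$ and $x^0\ge0$. Then*

$$\varphi^{\,n-O(n\log\log n/\log n)}\le N(n)\le\varphi^n+n.$$

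*Proof* The upper bound follows from Theorem 2.1. For the lower bound, take $k:=\lfloor\frac12\log_2n\rfloor$, so that $K\le\sqrt n$, and $L:=\lfloor(n-2K)/(k+50)\rfloor$. Give each unused variable the objective $(x_i+1)^2$ and the initial value 0. By Proposition 3.3 and (3.3),

$$\ln N(n)\ge L\ln(K-1)\ge n\ln\varphi-O(n\log k/k).$$

Up to an additive constant, every strictly convex quadratic has the stated least-squares form. $\square$

## 4 General Boxes and Memory

Fix $m$ and put $r:=m+1$. After affine changes of the individual variables, their ranges are $[0,\infty)$ or $[0,2]$.

A **schedule** of length $N$ consists of points $x^0,\dots,x^N\in[0,2]^n$ and sets $V^\ell$ of indices active at $x^\ell$, called **flagged**. With $J^\ell:=I_-(x^\ell)\cup V^\ell$, we require:

**(S1)** $x_i^{\ell+1}=x_i^\ell$ for $i\notin J^\ell$.

**(S2)** $V^\ell\cap J^j=\emptyset$ for $\max(0,\ell-m)\le j<\ell$.

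**(S3)** For each $j<N$, there are weights $\omega_i>0$ such that $E_j(x):=\sum_{i\in V^j}\omega_i|x_i-x_i^j|$ satisfies $E_j(x^{j+1})=1$ and $E_j(x^\ell)\ge2/3$ for all $\ell>j$.

### 4.1 Some Auxiliary Results

Convex interpolation turns a schedule into a run.

**Proposition 4.1** *Every schedule is the run of Algorithm 1 for a strongly convex $f\in C^\infty(\mathbb R^n)$ with bounded Hessian and nondegenerate minimizer $x^N$. One can also arrange that $g(x^j)$ vanishes on $I_-(x^j)$, that*

$$\nabla^2f(x^j)(x^{j+1}-x^j)=g(x^{j+1})-g(x^j),\tag{4.1}$$

*and that all quotients $\mu$ in (1.2) are arbitrarily close to $1/2$.*

*Proof* We may set $V^N:=\emptyset$ and $E_N:=0$. Put $f_j:=10^{-j}$. The distance to an active bound is affine on $\mathbf x$, so there is a vector $g^j$ with

$$(g^j)^T(x-x^j)=f_j\Big(-\frac95E_j(x)+\frac1{12n}\sum_{i\notin J^j}|x_i-x_i^j|\Big)\qquad(x\in\mathbf x).$$

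For $\ell\ne j$, we have

$$f_j+(g^j)^T(x^\ell-x^j)<f_\ell.\tag{4.2}$$

Indeed, the left side is at most $-f_j/30$ if $\ell>j$, and at most $7f_j/6$ if $\ell<j$.

Let $p^j:=x^{j+1}-x^j$. By (4.2), $(g^{j+1}-g^j)^Tp^j>0$. Hence there is a symmetric positive definite $B^j$ with $B^jp^j=g^{j+1}-g^j$. Let $B^N$ be the identity.

For small $\eta>0$, a Huber truncation gives a convex $\eta$-Lipschitz function $H_j$ equal to $\frac12(x-x^j)^T(B^j-\eta\,\mathrm{Id})(x-x^j)$ near $x^j$. Define

$$\Phi(x):=\max_j\Big\{f_j+(g^j)^T(x-x^j)+H_j(x)+\frac\eta2\|x-x^j\|^2\Big\}.$$

For small $\eta$, (4.2) shows that only the $j$th term attains the maximum near $x^j$. Moreover, $\Phi-\frac\eta2\|\cdot\|^2$ is convex and Lipschitz.

Let $f$ be the convolution of $\Phi$ with a symmetric smooth probability density of sufficiently small support. Then $f$ is smooth and strongly convex with bounded Hessian. It satisfies $g(x^j)=g^j$ and $\nabla^2f(x^j)=B^j$, and $f(x^j)$ is arbitrarily close to $f_j$.

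In particular, $I_+(x^j)=J^j$. By (S1), $x^{j+1}$ is feasible for the $j$th subproblem. By (S2), it satisfies the optimality conditions of that subproblem. All active multipliers at $x^N$ have strictly the correct sign. Finally, $(g^j)^Tp^j=2(f_{j+1}-f_j)$, which gives the assertion about $\mu$. $\square$

Fix $d\in\{1,2\}$. A **letter** is either $*$, with value 1, or has a **color** $p\in\{0,\dots,m\}$ and one of the $d$ finite bounds as its value. A set of words of equal length is **$p$-separated** if, for any distinct members $X,X'$, some position has color $p$ in $X$ and different values in $X$ and $X'$. A **code** is $p$-separated for every $p$.

For $m=d=1$, such families and their growth rate $\varphi$ are due to Körner and Simonyi [11]. The principle that several separation requirements can be met without loss of rate is due to Gargano et al. [8]. We give a direct proof of the case needed here.

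**Proposition 4.2** *For every $\eta>0$, there is a code of some length $k\ge1$ with at least $(e^{-\eta}\xi_{m,d})^k$ words.*

*Proof* For each color $p$ and bound $b$, use two letters $(p,b)'$ and $(p,b)''$. Let $\mathcal W$ consist of the words with $s$ stars, $a$ copies of each primed letter, and $c$ copies of each double-primed letter. Take $c=0$ if $d=1$. With $v:=a+c$, the words have length $k_0:=s+drv$.

Fix $p$ and divide the letters into groups. One group consists of $*$ and the letters $(p,b)'$. For each bound $b$, another consists of all letters of value $b$ and color different from $p$, together with $(p,2-b)''$ if $d=2$.

Call two words equivalent if they have the same group at every position and, within each group, the colored letters of color different from $p$ appear in the same order. Every class has size

$$Z=\frac{(s+da)!}{s!\,(a!)^d}\binom{c+mv}{c}^d.$$

Every class is $p$-separated. To see this, suppose that $X'$ is equivalent to $X$ and has the same values at the positions of color $p$ in $X$. A letter of color $p$ is the only letter of its value in its group, so the letters at these positions agree. Since the letter counts agree, $X'$ has no further letters of color $p$. Equivalence now forces $X'=X$.

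Put $Y:=|\mathcal W|/Z$, and number the classes by maps $\alpha_p:\mathcal W\to\mathbb Z_Y$. Consider arrays $(X_j)$ of words indexed by $j\in\{1,\dots,L\}^r$. With the unit vectors $e_0,\dots,e_m$, form the checksums

$$\sum_p\alpha_p(X_{j+e_p})\in\mathbb Z_Y,\qquad j\in\{0,\dots,L\}^r,$$

omitting terms outside the array. At least $|\mathcal W|^{L^r}/Y^{(L+1)^r}$ arrays share all checksums.

These arrays, read as long words, form a code. Given two of them and a color $p$, choose $j$ with $X_j\ne X'_j$ and $j_p$ minimal. The checksum at $j-e_p$ gives $\alpha_p(X_j)=\alpha_p(X'_j)$, so these two entries are $p$-separated. As $L\to\infty$, the lower bound on the growth rate per position tends to $Z^{1/k_0}$.

It remains to choose the counts. Put $t:=t_{m,d}$ and, for $d=2$, let $c:=\lfloor mvt/(1+t)\rfloor$. By (2.1), $c\le v$. Let $a:=v-c$ and $s:=\lfloor a/t\rfloor$. As $v\to\infty$, Stirling's formula gives

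$$Z=\frac{(1+dt)^{s+da}}{t^{da}}\left(\frac{(1+dt)^{c+mv}}{t^c(1+t)^{mv}}\right)^de^{o(v)}=\frac{(1+dt)^{k_0}}{(t(1+t)^m)^{dv}}\,e^{o(v)}.$$

Either $t(1+t)^m=1$, or $t=1/(m-1)$, in which case $s=0$ and $k_0=drv$. In both cases, $Z^{1/k_0}\to\xi_{m,d}$. $\square$

### 4.2 Complexity Analysis

Codes supply many distinguishable faces. The next proof links them into one run, using only $O(\log n)$ further variables.

**Theorem 4.3** *Fix $m\ge1$. The largest number of iterations of Algorithm 1 on the box $\mathbf x$, over all convex continuously differentiable objectives and all starting points, is*

$$\xi_{m,1}^{n_1}\xi_{m,2}^{n_2}\,e^{o(n)}.$$

*The same holds for strongly convex $C^\infty$ objectives with bounded Hessian and a nondegenerate minimizer.*

*Proof* By Theorem 2.1 and Proposition 4.1, it suffices to construct long schedules. Fix $\eta>0$ and the two codes of Proposition 4.2, and let $Q$ bound their sizes. Let $h$ be the least integer with $2^h>2rnQ^2$.

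Reserve $2rh=O(\log n)$ variables. Divide the others into $L\le n$ blocks, each carrying the code for its type of bounds. The $O(1)$ leftover variables keep the value 1.

*The blocks.* List all tuples of code words in reflected Gray code order, so that consecutive tuples differ in one block. Each transition is a **stage** of $2r$ times.

At time $\ell$, a block that is not changing carries the values of its word and flags the positions of color $\ell\bmod r$. The changing block sets flags in this way, using its old word, during the first $r$ times. It sets no flags during the last $r$ times. Each of its variables takes its new value immediately after the first time in the stage at which it is free or flagged.

Condition (S1) holds by construction. Every flagged variable was active and unflagged at the preceding $m$ times, so (S2) holds as well.

Say that $\ell>j$ **conflicts** with $j$ if $x^\ell$ and $x^j$ agree on all variables flagged at time $j$ outside the block then changing. By the code property, the initial tuples of the two stages then agree outside their two changing blocks. Hence at most $2rLQ^2<2^h$ times conflict with $j$.

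*The reserved variables.* Divide these into $r$ **tags** of $2h$ variables each. We choose $h$-element sets $U_0,\dots,U_{N+m}\subseteq\{1,\dots,2h\}$, where $N$ is the last time.

At time $\ell$, tag $p$ displays $U_{\ell'}$, where $\ell'$ is the least integer with $\ell'\ge\ell$ and $\ell'\equiv p\pmod r$. Its variables in that set are 0, and its other variables equal $h^{\ell-N}$. We flag all zero variables of tag $\ell\bmod r$. A tag changes its display only when all its variables are free or flagged, and keeps each display for $r$ times. Thus (S1) and (S2) are preserved.

Choose the sets in decreasing order of the index. For $j<N$, let $U_j$ differ from the display of tag $j\bmod r$ at every time conflicting with $j$. This is possible because those displays have already been chosen and $\binom{2h}h\ge2^h$.

*Condition (S3).* Fix $j<N$ and give the flagged tag variables weight 1. The time $j+1$ conflicts with $j$, so their contribution to $E_j(x^{j+1})$ is positive and at most $h^{j+2-N}$. At any conflicting time $\ell\ge j+2$, their contribution is at least $h^{\ell-N}\ge h^{j+2-N}$.

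Give very large weights to the flagged variables of the blocks that are not changing. They contribute nothing at time $j+1$, and they make $E_j$ large at every later nonconflicting time. Give very small weights to the flagged variables of the changing block. After normalization, (S3) holds.

The length of the schedule is at least $\xi_{m,1}^{n_1}\xi_{m,2}^{n_2}e^{-\eta n-O(\log n)}$. Since $\eta>0$ is arbitrary, the theorem follows. $\square$

The last result includes the radius and the acceptance test of the trust-region method.

**Corollary 4.4** *Fix admissible tuning parameters and a stopping tolerance for **BCASTR** as given in [10, Algorithm 1]. Suppose that it uses exact Hessians and solves its subproblems exactly. There are smooth strongly convex problems with bounded Hessian and a nondegenerate minimizer on which, from a suitable starting point, it makes at least $\varphi^{n_1}5^{n_2/2}e^{-o(n)}$ freeing iterations.*

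*Proof* Use the schedules of Theorem 4.3 for $m=1$ and the functions of Proposition 4.1. At each $x^j$ with $j<N$, the gradient vanishes on the free variables and $V(x^j)\ne\emptyset$. Hence the iteration is freeing.

By (4.1), the model and $f$ have the same gradient at $x^{j+1}$. This point therefore minimizes the model over the working set. Since $\mu$ is arbitrarily close to $1/2$ and $\beta<1/4$, the step satisfies (1.2).

Multiplying $f$ by a large constant changes none of these facts. It also makes $\|g^{\rm red}(x^j)\|_\infty$ exceed both the stopping tolerance and $\|x^{j+1}-x^j\|_\infty/\underline\lambda$ for all $j<N$. $\square$

## 5 Conclusion

We determined the worst-case growth rate of the exact active set method that frees all freeable variables of a convex problem.

- With one-sided bounds and $m=1$, the rate is the golden ratio, already for nonnegative least squares.
- With two-sided bounds and $m=1$, the rate for smooth strongly convex objectives is $\sqrt5$.
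- For those objectives, a fixed memory $m$ changes the rate to $\xi_{m,d}>1$.

We have not determined the exact rate for quadratics with two-sided bounds or with $m\ge2$. Nor do we claim that the quadratic examples of Sect. 3 pass the test (1.2). Corollary 4.4 uses nonquadratic objectives.
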